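# Limits of KL Annealing in Linear VAE: Warm-Up Barrier, Price of Superfluous Latent Variables, and Optimality of Reverse Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational autoencoders (VAEs) are usually given more latent variables than the data require, and their KL weight $\beta$ is usually increased during training. For a linear VAE, Ichikawa and Hukushima showed that a superfluous latent variable makes the optimal fixed point only marginally stable, and that KL annealing can speed up learning. This study determines how much of the slowdown annealing can remove. We prove lower bounds for their high-dimensional equations over all bounded schedules of the learning rate and of $\beta$, with $\beta$ eventually bounded away from zero. With $tN$ samples in dimension $N$, a matched model attains a generalization error of order $1/t$. With even one superfluous latent variable, no fixed increasing schedule beats $t^{-1/2}$, and a constant $\beta$ already attains the best prefactor. No fixed schedule of any shape beats $t^{-2/3}$, and this rate is attained by *decreasing* $\beta$ toward its optimal value. When the training time is known in advance, a two-stage decreasing schedule recovers $1/t$, whereas warm-up to the optimal $\beta$ remains limited to $t^{-1/2}$.

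## 1 INTRODUCTION

VAEs (Kingma and Welling, 2013) are commonly trained with a weight $\beta$ on the KL term (Higgins et al., 2017). Two further practices are standard. The latent space is made generously large, because the number of generative factors is unknown. In addition, $\beta$ is raised gradually to its target, which is called KL annealing or warm-up (Bowman et al., 2015).

Ichikawa and Hukushima (2023a) analyzed both practices for a linear VAE trained by one-pass stochastic gradient descent (SGD). They derived ordinary differential equations (ODEs) for the high-dimensional limit and found that the best steady state occurs when $\beta$ equals the noise strength $\eta$. At this same value, a superfluous latent variable has a zero eigenvalue. They also found that annealing can shorten training in the matched model.

These findings leave open how slow the marginal convergence is, and whether annealing can cure it. A stability analysis at small learning rates cannot settle either question. The rate depends on the SGD noise, and a schedule need not keep the dynamics near a fixed point.

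**Contributions** This study answers both questions for one generative factor and any number $k\ge1$ of superfluous latent variables. The SGD noise terms of the ODEs are retained throughout.

- Every nondecreasing schedule obeys a $t^{-1/2}$ lower bound with an explicit, optimal prefactor. Constant $\beta=\eta$ attains it, so warm-up gives no asymptotic gain.
- Every schedule, including rapidly oscillating ones, obeys a $t^{-2/3}$ lower bound.
- Reverse annealing, $\beta-\eta\propto t^{-1/3}$, attains this exponent. The optimal prefactor among convergent schedules is explicit and independent of $k$.
- Knowing the training time restores the rate $1/t$, provided that $\beta$ may exceed $\eta$.

The optimal orders of the error are summarized below.

| Model and schedule | One schedule for all times | Schedule tuned to the final time |
|---|---|---|
| Matched | $t^{-1}$ | $t^{-1}$ |
| Superfluous latents, $\beta\le\eta$ | $t^{-1/2}$ | $t^{-1/2}$ (initialization of Theorem 5.3) |
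| Superfluous latents, any $\beta$ | $t^{-2/3}$ | $t^{-1}$ |

### 1.1 Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\succeq$ the semidefinite order. Positive constants $c,C$ may change from line to line. A matrix is Hurwitz if its eigenvalues have negative real parts. Differential relations hold almost everywhere.

## 2 BACKGROUND

### 2.1 Variational Autoencoders

For a decoder $p(\boldsymbol x|\boldsymbol z)$, an encoder $q(\boldsymbol z|\boldsymbol x)$, and a prior $p(\boldsymbol z)$, the loss on one sample is

$$
\mathbb E_{q}[-\log p(\boldsymbol x|\boldsymbol z)]+\beta\,D_{\rm KL}[q(\boldsymbol z|\boldsymbol x)\,\|\,p(\boldsymbol z)].\tag{1}
$$

### 2.2 Warm-Up and Reverse Annealing

A latent variable collapses when its encoder distribution equals the prior. Monotonic and cyclical annealing (Bowman et al., 2015; Fu et al., 2019) keep $\beta$ at or below its target to discourage collapse. A superfluous variable, however, must collapse if the signal is to be recovered. We use *reverse annealing* for schedules that approach the target from above. Gradually relaxing the KL constraint has been used empirically for disentanglement (Burgess et al., 2018).

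## 3 SETTING

We use the model of Ichikawa and Hukushima (2023a). As in their stability analysis, there is one generative factor, no weight decay, and a common learning rate for the encoder and decoder. Their factor $1/\sqrt N$ is absorbed into the weights.

**Data** Samples are independent draws from $\mathcal N(0,\Sigma)$, where $\Sigma=\eta I_N+\rho uu^\top$, $\|u\|=1$, and $\rho,\eta>0$. We write $P=\rho+\eta$ and $\delta=\beta-\eta$.

**Linear VAE Model** The decoder is $\mathcal N(W\boldsymbol z,I_N)$, the encoder is $\mathcal N(V^\top\boldsymbol x,D)$, and the prior is $\mathcal N(0,I_M)$. Here $W,V\in\mathbb R^{N\times M}$, $D=\mathrm{diag}(D_1,\dots,D_M)$, and $M=k+1$.

**Training Algorithm** Step $tN$ of SGD applies Eq. (1) to a fresh sample with weight $\beta(t)$. The step size is $\tau(t)/N$ for $W,V$ and $2\nu\tau(t)/N$ for $D$, where $\nu>0$ is fixed. The original update rule has $\nu=1/2$, and the original printed ODE has $\nu=1$. Both are covered.

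**Generalization Metric** Let $m=W^\top u$ and $Q=W^\top W$. The signal recovery error, minimized over the labels and signs of the latent variables, is

$$
\varepsilon_g=\rho-2\sqrt\rho\,\max_i|m_i|+\operatorname{tr}Q.\tag{2}
$$

## 4 MACROSCOPIC DYNAMICS UNDER A SCHEDULE

It is convenient to separate the order parameters into a signal part and a noise part.

**Definition 4.1.** The macroscopic state is $(\sigma,G,D)$, where

$$
\sigma=\begin{pmatrix}m\\ d\end{pmatrix}=[W,V]^\top u,\qquad
G=\begin{pmatrix}G_{ww}&G_{wv}\\G_{vw}&G_{vv}\end{pmatrix}=[W,V]^\top(I-uu^\top)[W,V].
$$

The original order parameters are $Q=G_{ww}+mm^\top$, $R=G_{wv}+md^\top$, and $E=G_{vv}+dd^\top$. We set $S=\eta G_{vv}+Pdd^\top$, $A=S+D$, $B=Q+\beta I$, and

$$
L=\begin{pmatrix}-A&\eta I\\ \eta I&-\eta B\end{pmatrix},\qquad
K=\begin{pmatrix}0&I\\ I&-B\end{pmatrix},\qquad
\mathsf N=\eta K(\eta G+P\sigma\sigma^\top)K.
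$$

The limiting ODEs then read

$$
\frac{d\sigma}{dt}=\tau(L+\rho K)\sigma,\qquad
\frac{dG}{dt}=\tau(LG+GL)+\tau^2\mathsf N,\qquad
\frac{dD_i}{dt}=\nu\tau\Big(\frac\beta{D_i}-B_{ii}\Big).\tag{3}
$$

These are the equations of Theorem 4.2 of Ichikawa and Hukushima (2023a), with time-dependent hyperparameters; see Supplementary Materials A. All results below concern Eq. (3), so $N\to\infty$ is taken before $t\to\infty$. We assume the following.

- **(A.1)** The functions $\tau>0$ and $\beta\ge0$ are measurable and bounded, and $\liminf_{t\to\infty}\beta(t)>0$.
- **(A.2)** $G(0)\succ0$ and $D(0)\succ0$.

Assumption (A.1) allows large learning rates, jumps, and oscillations. Since Eq. (3) is deterministic, it also covers schedules chosen by feedback from the true state. Assumption (A.2) says that $u$ and the initial weight vectors are linearly independent. If a solution blows up or some $D_i$ reaches zero, we set $\varepsilon_g=\infty$ from then on.

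The optimal state $\mathcal M^*$ has $G=0$ and

$$
(m_1,d_1,D_1)=(\sqrt\rho,\ \sqrt\rho/P,\ \eta/P),\qquad (m_i,d_i,D_i)=(0,0,1)\quad(i\ge2).
$$

The results are expressed through

$$
\kappa=\frac\eta{1+\eta^2},\qquad
\gamma(\delta)=\frac{\eta\,[\rho+\eta(P-\delta)^2]}{2P(1+\eta P)},\qquad
\Gamma=\frac{\gamma(0)}\kappa .
$$

## 5 RESULTS

The following heuristic explains the exponents; the proofs do not rely on it. Let $q=\sum_{i\ge2}Q_{ii}$. Near $\mathcal M^*$, a slowly varying schedule gives

$$
\varepsilon_g\approx\frac{\delta^2}{4\rho}+\kappa\Gamma\tau+q,\qquad
\frac{d\log q}{dt}\approx-2\kappa\tau\Big(\delta+\frac qk\Big)+\kappa^2\eta^2\tau^2.
$$

A power-law decay of $q$ requires $\tau(\delta+q)\gtrsim1/t$. If $\delta\le0$, this forces $\varepsilon_g^2\gtrsim1/t$. A positive $\delta$ can be as large as $\sqrt{\varepsilon_g}$, which forces only $\varepsilon_g^{3/2}\gtrsim1/t$.

In the constructions, "almost every" refers to Lebesgue measure on $(\sigma,G,D)$. The offset $t_0$ is any sufficiently large constant, which may depend on the initial state.

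### 5.1 Baseline Rate

**Proposition 5.1.** Let $M\ge1$ and $\mathcal I_0=\sigma(0)^\top G(0)^{-1}\sigma(0)$.

- Every schedule satisfies $\varepsilon_g(t)\ge\rho\big/\big(1+\mathcal I_0+\rho^2t/(\eta P)\big)$ for all $t$.
- For $M=1$ and almost every initial state, $\beta=\eta$ and $\tau=a/(t+t_0)$ with $a$ large give $\varepsilon_g=O(1/t)$.

Thus any rate slower than $1/t$ is caused by the superfluous variables.

### 5.2 Warm-Up Barrier

**Theorem 5.2.** Let $k\ge1$ and $C_{\rm w}=\sqrt{k\Gamma+k^2\eta^2/2}$.

- If $\beta$ is nondecreasing, or if $\limsup_{t\to\infty}\beta(t)\le\eta$, then every learning-rate schedule and every initial state satisfy
$$\limsup_{t\to\infty}t^{1/2}\varepsilon_g(t)\ge C_{\rm w}.$$
- For almost every initial state, equality holds for $\beta=\eta$ and $\tau=\dfrac{k}{2\kappa C_{\rm w}}(t+t_0)^{-1/2}$.

Linear and tanh warm-up can therefore shorten a transient, but they improve neither the exponent nor the optimal prefactor. The next theorem shows that the barrier also survives tuning to the final time.

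**Theorem 5.3.** Suppose that the initial weights of latent variable $M$ are orthogonal to $u$ and to the weights of all other latent variables, with $R_{MM}(0)\ge0$ and $D_M(0)\le1$. For each $\beta_0\in(0,\eta]$ there are $c,\tau_0>0$ such that every schedule with $\beta_0\le\beta\le\eta$ and $\tau\le\tau_0$ satisfies

$$
\varepsilon_g(t)\ge c\,(1+t)^{-1/2}\qquad\text{for all }t\ge0.
$$

The overlap conditions hold as $N\to\infty$ whenever one latent variable is initialized independently with centered Gaussian weights. The other variables may start arbitrarily close to the optimum. The bound is uniform over schedules, so it also holds at the end of each cycle of cyclical annealing between $\beta_0$ and $\eta$.

### 5.3 Optimality of Reverse Annealing

**Theorem 5.4.** Let $k\ge1$ and $C_{\rm r}=\big(3\Gamma^2/(16\rho)\big)^{1/3}$.

- Every schedule and every initial state satisfy
$$\limsup_{t\to\infty}t^{2/3}\varepsilon_g(t)\ge c,$$
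where $c>0$ depends only on $\rho,\eta,\nu$, and $\sup\beta$. If $\beta(t)$ converges, one can take $c=C_{\rm r}$.
- Let $a,b>0$ with $\kappa ab>1/3$. For almost every initial state, the schedule
$$\tau=a(t+t_0)^{-2/3},\qquad\beta=\eta+b(t+t_0)^{-1/3}$$
gives $t^{2/3}\varepsilon_g(t)\to\kappa\Gamma a+b^2/(4\rho)$. The infimum of this limit over $a,b$ is $C_{\rm r}$.

Consider $\rho=\eta=1$ and $k=1$, the setting of the original experiments, where the target $\beta=1$ is the ordinary VAE objective. The best warm-up has an error of about $1.15\,t^{-1/2}$, and the best reverse annealing about $0.51\,t^{-2/3}$. Moreover, $C_{\rm w}$ grows linearly for large $k$, whereas $C_{\rm r}$ does not depend on $k$.

### 5.4 Known Training Time

**Theorem 5.5.** For almost every initial state there are $\delta_0,\tau_0,a>0$, independent of $T$, such that the schedule

$$
(\beta,\tau)=\begin{cases}(\eta+\delta_0,\ \tau_0),&t\le T/2,\\[2pt] \big(\eta,\ a/(t-T/2+a/\tau_0)\big),&t>T/2,\end{cases}
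$$

gives $\varepsilon_g(T)=O(1/T)$.

The first stage collapses the superfluous variables, and the second removes the resulting bias. Together with Theorem 5.4, this gives a polynomial gap between a guarantee at one prescribed time and a guarantee at all times.

The lower bounds are proved in Supplementary Materials A–C, and the constructions are analyzed in Supplementary Materials D.

### 5.5 Related Work

**Linear VAEs and Annealing** The ODEs, the optimality of $\beta=\eta$, and its marginal stability are due to Ichikawa and Hukushima (2023a). The loss landscape and its connection to probabilistic PCA (Tipping and Bishop, 1999) were studied by Lucas et al. (2019) and Wang and Ziyin (2022), and Lemma D.1 follows that line of argument. Ichikawa and Hukushima (2023b) characterize the batch optimum by the replica method. Kalinin (2026) and Fogliani et al. (2026) study the effect of particular annealing ramps on collapse in other models. To our knowledge, sharp rates over all KL schedules were not previously known.

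**Slow Convergence from Overparameterization** Soft modes cause power-law convergence in committee machines (Richert et al., 2021) and in matrix sensing (Zhuo et al., 2021; Xiong et al., 2023). The exponent $1/2$ parallels the $n^{-1/4}$ parameter error of overfitted mixtures (Chen, 1995). Those results concern fixed training rules or statistical limits. Here the regularization and the learning rate are optimized jointly, which produces the exponent $2/3$.

**Optimal Schedules** Optimal control of order-parameter equations was developed by Saad and Rattray (1997) and by Mignacco and Mori (2025). For the last iterate of SGD, not knowing the horizon costs a condition-number factor in least squares (Ge et al., 2019) and logarithmic factors for convex Lipschitz objectives (Jain et al., 2019; Kornowski and Shamir, 2026). In the present model the cost is a factor $t^{1/3}$ on one fixed problem.

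## 6 CONCLUSION

This study establishes how far KL annealing can accelerate a linear VAE with superfluous latent variables. Warm-up is limited to $t^{-1/2}$, arbitrary fixed schedules are limited to $t^{-2/3}$, and reverse annealing attains the latter rate.

The analysis has three limitations. First, it concerns the limiting ODEs with one generative factor, and the constructions use the value of $\eta$. Second, the lower bounds of Theorems 5.2 and 5.4 hold along a sequence of times, and the error may be smaller at other times. Third, the bounds apply to the last iterate under the metric in Eq. (2). Iterate averaging, weight decay, and explicit deletion of latent variables are not covered.

---

# Supplementary Materials

## A FORM OF THE ODES AND ELEMENTARY BOUNDS

With $\boldsymbol z=V^\top\boldsymbol x$, one SGD step changes $[W,V]$ by

$$
\frac\tau N\Big(\boldsymbol x\boldsymbol x^\top[W,V]K-[W(\boldsymbol z\boldsymbol z^\top+D),\,0]\Big).
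$$

Averaging the increments of $\sigma$ and $G$ and using $\|\boldsymbol x\|^2/N\to\eta$ gives Eq. (3). The $\tau_W\tau_V$ term in the original equation for $R$ is printed without a factor $\eta$. That factor appears in the original derivation and is included here.

From now on, a prime denotes differentiation in the intrinsic time $s=\int_0^t\tau\,dt$. With $\Omega=\eta G_{wv}+Pmd^\top$, Eq. (3) gives $\mathsf N_{ww}=\eta S$ and

$$
Q'=\Omega+\Omega^\top-AQ-QA+\tau\mathsf N_{ww},\qquad
E'=\Omega+\Omega^\top-BS-SB+\tau\mathsf N_{vv}.\tag{4}
$$

Subtracting the diagonals gives a version of the layer-balance identity of Du et al. (2018):

$$
(Q_{ii}-E_{ii}-D_i^2/\nu)'=2\beta(A_{ii}-1)+\tau(\mathsf N_{ww}-\mathsf N_{vv})_{ii}.\tag{5}
$$

If $G'\succeq\hat LG+G\hat L^\top$ and $\Psi$ is the propagator of $y'=\hat Ly$ from $s_0$ to $s$, variation of constants gives

$$
G(s)\succeq\Psi\,G(s_0)\,\Psi^\top.\tag{6}
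$$

This applies to $\hat L=L$, so $G$ remains positive definite. We also have $D_i\le\max(D_i(0),1)$ and $\varepsilon_g\ge\operatorname{tr}G_{ww}$.

*Proof of the lower bound in Proposition 5.1.* Let $\mathcal I=\sigma^\top G^{-1}\sigma$ and $h=\tau\sigma^\top KG^{-1}\sigma$. In $d\mathcal I/dt$, the terms containing $L$ cancel. Since $\mathsf N\succeq\eta PK\sigma\sigma^\top K$,

$$
\frac{d\mathcal I}{dt}\le2\rho h-\eta Ph^2\le\frac{\rho^2}{\eta P}.
$$

Thus $\mathcal I\le\bar{\mathcal I}:=\mathcal I_0+\rho^2t/(\eta P)$. Cauchy–Schwarz gives $m_i^2\le\bar{\mathcal I}\,(G_{ww})_{ii}$. For the index maximizing $|m_i|$, we obtain $\varepsilon_g\ge(|m_i|-\sqrt\rho)^2+m_i^2/\bar{\mathcal I}\ge\rho/(1+\bar{\mathcal I})$. ∎

We call latent variable 1 *active*. The subscript $\mathrm a$ denotes its $2\times2$ block, and $\mathrm s$ denotes the $2k\times2k$ block of the other variables. Let $X=G_{\rm as}$, and let $\zeta$ collect $X$ and $(m_i,d_i)_{i\ge2}$. When $\zeta=0$, the two blocks evolve independently. Put

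$$
L_{\rm a}^*=\begin{pmatrix}-1&\eta\\\eta&-\eta P\end{pmatrix}\prec0,\qquad
\ell(\beta)=\begin{pmatrix}-1&\eta\\\eta&-\eta\beta\end{pmatrix}.
$$

The value $L^*$ of $L$ at $\mathcal M^*$ and $\beta=\eta$ consists of $L_{\rm a}^*$ and $k$ copies of $\ell(\eta)\preceq0$. Each copy has the null vector $(\eta,1)$. Near $\mathcal M^*$,

$$
\varepsilon_g=e^2+g+q,\qquad e=m_1-\sqrt\rho,\quad g=(G_{ww})_{11},\quad q=\sum_{i\ge2}Q_{ii}.\tag{7}
$$

## B PROOF OF THE LOWER BOUNDS IN THEOREMS 5.2 AND 5.4

We may assume that eventually $\varepsilon_g\le\bar\varepsilon:=C_*t^{-\alpha}$, with $\alpha=1/2$ or $2/3$, and we must bound $C_*$ from below. We first show that this assumption forces the whole state to converge. We then prove one inequality for each term of Eq. (7) and combine them.

All statements concern large times. An integral without a differential is taken in $s$, from a large fixed $s_0$ to the current time. A term is *negligible* if, for every $\theta>0$, its absolute value is at most $C_\theta+\theta\int\bar\varepsilon$.

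### B.1 Convergence of the Macroscopic State

**Lemma B.1.** After relabeling and changing signs, the following hold.

1. $s\to\infty$, and the state converges to $\mathcal M^*$.
2. $\operatorname{tr}G(s)+\int_{s-1}^s\tau\le C\bar\varepsilon(s)$.
3. There is a function $\xi\to0$ with $\delta=\xi'+o(1)$.
4. The quantity $\omega=\tau+\operatorname{tr}G+\|\zeta\|+\sum_{i\ge2}|D_i-1|$ satisfies $\int\omega\le C(1+\int\bar\varepsilon)$.

*Proof.* By continuity and symmetry, we may assume $m\to(\sqrt\rho,0,\dots,0)$. Also $G_{ww}\to0$.

*Boundedness.* Since $Q$ is bounded and $\liminf\beta>0$, each $D_i$ is bounded away from zero. Moreover, $\operatorname{tr}\mathsf N_{vv}\le C_1\eta(1+\operatorname{tr}S)$ for some $C_1$. Eqs. (3) and (4) give

$$
\begin{aligned}
\operatorname{tr}E'&\le-2\beta\operatorname{tr}S+C_1\tau\eta\operatorname{tr}S+C(1+\sqrt{\operatorname{tr}S}),\\
\operatorname{tr}G_{ww}'&\ge\tau\eta\operatorname{tr}S-2\varepsilon_g\operatorname{tr}S-C(1+\sqrt{\operatorname{tr}S}).
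\end{aligned}
$$

Since $S\succeq\eta E$, the function $\operatorname{tr}E-C_1\operatorname{tr}G_{ww}$ decreases whenever it is large. Hence the state is bounded and Lipschitz in $s$. If $s$ stayed bounded, Eq. (6) would give $G\succeq cI$, contradicting $G_{ww}\to0$.

*Decay of $G$.* A solution $y=(w,v)$ of $y'=Ly$ satisfies

$$
w(s+h)=w(s)+h\eta v(s)+O\big(h\|w(s)\|+h^2\|y(s)\|\big).
$$

For a small fixed $h$, it follows that $\|y(s)\|^2\le C(\|w(s)\|^2+\|w(s+h)\|^2)$. Summing over the columns of $G(s)^{1/2}$ and using Eq. (6),

$$
\operatorname{tr}G(s)\le C\big(\operatorname{tr}G_{ww}(s)+\operatorname{tr}G_{ww}(s+h)\big)\le C\bar\varepsilon(s).
$$

*Superfluous variables.* We now have $m'=P(1-m^\top d)d-Dm+o(1)$. The explicit term is Lipschitz in $s$. Its integrals over windows of any fixed length tend to zero because $m$ converges. Hence the term itself tends to zero.

Its first component shows that $d_1$ and $1-m^\top d$ stay away from zero. The other components then give $d_i\to0$ for $i\ge2$, so $\zeta\to0$. Also,

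$$
|D_i-1|'\le-c|D_i-1|+\nu\bar\varepsilon\qquad(i\ge2),\tag{8}
$$

so $D_i\to1$. Integrating $\operatorname{tr}G'\ge-C\operatorname{tr}G+\tau\eta Pd_1^2$ over $[s-1,s]$ completes claim 2.

*Active variable.* Since $Q_{11}\to\rho$ and $\beta$ is bounded, $D_1$ eventually stays in a compact subset of $(0,1)$. The same holds for $m_1d_1$, because

$$
F:=P(1-m_1d_1)d_1-D_1m_1\to0.
$$

Define the following functions of $(m_1,d_1,D_1)$:

$$
x=\frac{m_1}{d_1}-m_1^2-\eta,\qquad \hat x=\frac{m_1^2D_1}{1-D_1}-\eta,
$$
$$
\xi=-\frac1P\log\frac{Pd_1}{\sqrt\rho},\qquad \Phi=-\xi-\frac{D_1+\log(1-D_1)}\nu .
$$

Up to errors $O(\operatorname{tr}G+\|\zeta\|)$, Eq. (3) gives

$$
e'=F,\qquad\xi'=\delta-x,\qquad\Phi'=x-\hat x.\tag{9}
$$

The schedule has cancelled from the last equation. On the curve $e=F=0$, direct substitution gives

$$
d_1=\frac{\sqrt\rho}{P+x},\quad D_1=\frac{P(\eta+x)}{(P+x)^2},\quad x-\hat x=x\,r(x),\quad r(x)=\frac{(P+x)(\eta+x)}{P\rho+Px+x^2}.\tag{10}
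$$

Write $\phi(x)$ for the value of $\Phi$ on this curve. Along the trajectory, $\Phi=\phi(x)+o(1)$ and $\Phi'=xr(x)+o(1)$. At every limit point $r>0$, because $x>-\eta$ and the denominator of $r$ equals $(1-D_1)(P+x)^2$.

Suppose that $x$ does not converge. Then it crosses, infinitely often in both directions, a closed interval of limit points that excludes zero. Since $x$ is Lipschitz, each crossing changes $\Phi$ by an amount of one fixed sign, bounded away from zero. But $\Phi=\phi(x)+o(1)$ forces the changes over opposite crossings to sum to $o(1)$. This is a contradiction.

Thus $x$ converges, and its limit is zero because $\Phi$ is bounded. Claims 1 and 3 follow from Eqs. (9) and (10).

*Coupling.* Multiply the encoder rows and columns of $G$ by $\exp(\eta\xi)$, and multiply $d_i$ for $i\ge2$ by $\exp(P\xi)$. We denote this rescaling by a tilde. By claim 3, it cancels $\delta$ from the drift up to $o(1)$. Eq. (3) becomes

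$$
\tilde X'=L_{\rm a}^*\tilde X+\tilde XL_{\rm s}^*+O\big((\tau+o(1))\|\zeta\|\big),
$$
$$
\binom{m_i}{\tilde d_i}'=L_{\rm a}^*\binom{m_i}{\tilde d_i}+O(\|X\|)+o(\|\zeta\|)\qquad(i\ge2).\tag{11}
$$

Let $n$ be $\|\tilde X\|_F$ plus a small multiple of $\sum_{i\ge2}\|(m_i,\tilde d_i)\|$. Then $n'\le(-c+C\tau+o(1))n$. By claim 2, $\zeta$ decays exponentially in $s$. Claim 4 follows from this, claim 2, and Eq. (8). ∎

In particular, $\int o(\omega)$ is negligible. If $\beta$ converges, claim 3 shows that its limit is $\eta$.

### B.2 SGD Noise in the Active Variable

**Lemma B.2.** There is a function $J$ with $0\le J\le C\bar\varepsilon$ and

$$
J'=-g+(\gamma(\delta)+o(1))\tau+o(\bar\varepsilon).
$$

*Proof.* The matrix

$$
\Xi=\frac1{2\rho(1+\eta P)}\begin{pmatrix}\rho+\eta P^2&\eta P\\\eta P&\eta\end{pmatrix}\succ0
$$

satisfies $L_{\rm a}^*\Xi+\Xi L_{\rm a}^*=-\mathrm{diag}(1,0)$. The active part of $K\sigma$ is $(\sqrt\rho/P)(1,-\delta)+o(1)$. Hence

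$$
\tilde G_{\rm a}'=L_{\rm a}^*\tilde G_{\rm a}+\tilde G_{\rm a}L_{\rm a}^*+\tau\frac{\eta\rho}P\begin{pmatrix}1&-\delta\\-\delta&\delta^2\end{pmatrix}+o(\tau+\operatorname{tr}G).
$$

Take $J=\operatorname{tr}(\Xi\tilde G_{\rm a})$. ∎

### B.3 Speed of Collapse of the Superfluous Variables

**Lemma B.3.** Up to a negligible term,

$$
\log\frac1q\le\int\Big[2\kappa\delta+\frac{2\kappa}kq-\kappa^2\eta(\eta-2\delta)\tau\Big].
$$

*Proof.* We replace the noise by a deterministic drift, and then follow a $k$-dimensional volume. Since $(K-\kappa I)G(K-\kappa I)\succeq0$,

$$
\mathsf N\succeq\eta^2KGK\succeq\eta^2(\kappa KG+\kappa GK-\kappa^2G).
$$

Thus Eq. (6) holds with $\hat L=L+\tau\eta^2(\kappa K-\kappa^2I/2)$.

Let $L^0$ be block diagonal, with blocks $L_{\rm a}$ and $k$ copies of $\ell(\beta)$. Then $\hat L-L^0=O(\omega)$. After multiplying the encoder coordinates by $\exp(\eta\xi)$, the systems $y'=L^0y$ and $y'=\hat Ly$ have the matrices $L^*+\Delta_0$ and $L^*+\Delta_0+\Delta_1$, where

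$$
\Delta_0\to0,\qquad\Delta_1=\hat L-L^0+o(\omega).
$$

Use an orthonormal basis whose first $k$ vectors are the null vectors $(\eta,1)/\sqrt{1+\eta^2}$ of $L^*$. Denote these directions by $\mathrm c$ and the remaining ones by $\mathrm f$, so that $L^*_{\rm ff}\prec0$.

For $\Delta=\Delta_0+\Delta_1$, write the matrix solution starting from $\binom I0$ at $s_0$ as $Y=\binom Z{HZ}$. Then

$$
H'=L^*_{\rm ff}H+\Delta_{\rm fc}+\Delta_{\rm ff}H-H\Delta_{\rm cc}-H\Delta_{\rm cf}H,\qquad
(\log\det Z)'=\operatorname{tr}(\Delta_{\rm cc}+\Delta_{\rm cf}H).
$$

While $\|H\|\le1$, we have $\|H\|'\le-c\|H\|+4\|\Delta\|$. Moreover $\int_{s-1}^s\|\Delta\|\to0$. For large $s_0$, this representation therefore persists and $H\to0$. Define $Z_0,H_0$ in the same way for $\Delta=\Delta_0$. Then

$$
\|H-H_0\|'\le-(c-4\|\Delta_0\|)\|H-H_0\|+4\|\Delta_1\|,
$$

so $\int\|H-H_0\|\le C\int\omega$. The integrals of $\operatorname{tr}((\Delta_1)_{\rm cf}H)$ and $\operatorname{tr}((\Delta_0)_{\rm cf}(H-H_0))$ are thus negligible. Up to a negligible term,

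$$
\log\det Z=\log\det Z_0+\int\operatorname{tr}(\hat L-L^0)_{\rm cc}.\tag{12}
$$

*First term.* Let $(w,v)$ be the solution of $y'=\ell(\beta)y$ that generates each column of the unperturbed solution. Both entries stay positive. Since $H_0\to0$, each of $\log w$ and $\log v$ equals $k^{-1}\log\det Z_0+O(1)$. The arithmetic–geometric mean inequality gives

$$
(\eta^2\log w+\log v)'=\eta^3\frac vw+\eta\frac wv-\eta^2-\eta\beta\ge-\eta\delta.
$$

Hence $\log\det Z_0\ge-k\kappa\int\delta-C$, however $\beta$ oscillates.

*Second term.* Evaluating on the null vectors gives

$$
\operatorname{tr}(\hat L-L^0)_{\rm cc}=-\kappa q-\kappa\eta\sum_{i\ge2}(A_{ii}-1)+\frac k2\kappa^2\eta(\eta-2\delta)\tau+o(\tau).
$$

For $i\ge2$, the entries of $\mathsf N$ in Eq. (5) tend to zero, so $\int\beta(A_{ii}-1)$ is negligible. Also $|A_{ii}-1|+|A_{ii}'|\le C\omega$. Substituting $\delta=\xi'+o(1)$ and integrating by parts shows that $\int\delta(A_{ii}-1)$ is negligible. Since $\beta-\delta=\eta$, so is $\int(A_{ii}-1)$.

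Finally, $G(s_0)\succ0$ and Eq. (6) give $\tilde G\succeq cYY^\top$. The rows of $Y$ belonging to the superfluous decoders form the matrix $(\eta(1+\eta^2)^{-1/2}I+o(1))Z$. Therefore $q^k\ge c(\det Z)^2$, and Eq. (12) proves the lemma. ∎

### B.4 Bias of the Active Variable

The next lemma shows that a schedule cannot keep $\beta$ above $\eta$ on average without displacing $m_1$.

**Lemma B.4.** There is $C_0=C_0(\rho,\eta,\nu)$ such that

$$
\int\delta\le\int\big(2\sqrt\rho+C_0|\delta|+o(1)\big)|e|+C\Big(1+\int\bar\varepsilon\Big).
$$

*Proof.* Let $\chi$ be smooth near $\phi(0)$, and put $f=x-\chi(\Phi)(x-\hat x)$. The integrals of $\xi'$ and $\chi(\Phi)\Phi'$ are bounded. By Eq. (9),

$$
\int\delta=\int f+O\Big(1+\int\omega\Big).
$$

The triple $(e,x,F)$ is a smooth coordinate system near the optimal $(m_1,d_1,D_1)$. We choose $\chi$ so that $f(0,x,0)\le0$ for all small $x$ of either sign.

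- If $\rho\ge\eta$, take $\chi=1/r(0)$. Then $f(0,x,0)=x(1-r(x)/r(0))$. This is nonpositive because $\partial_x\log r(0)=1/P+1/\eta-1/\rho>0$.
- If $\rho<\eta$, Eq. (10) gives $\partial_xD_1=(\rho-\eta)/P^2<0$ and $\partial_x\xi>0$ at $x=0$. Thus $\partial_x\phi(0)<0$. Take $\chi=1/(r\circ\phi^{-1})$, so that $f(0,x,0)=0$.

In both cases $\partial_xf(0)=0$. Write $f=f(0,x,0)+eh_1+Fh_2$ with smooth $h_1,h_2$.

On the curve $d_1=m_1/P$, $D_1=1-m_1^2/P$, we have $F=0$ and $f=x=\hat x=\rho-m_1^2$. Differentiating along it gives $h_1(0)=-2\sqrt\rho$.

By Eq. (9) and integration by parts, $\int Fh_2=-\int eh_2'+O(1+\int\omega)$. The derivative of $(m_1,d_1,D_1)$ is $O(|\delta|)+o(1)$, so $|h_2'|\le C_0|\delta|+o(1)$. Claim 4 of Lemma B.1 completes the proof. ∎

### B.5 Completion of the Proofs

*Lower bound in Theorem 5.2.* Let $\alpha=1/2$. A nondecreasing $\beta$ converges, and hence converges to $\eta$. Under either hypothesis, $\limsup\delta\le0$, so $\gamma(\delta)\ge\kappa\Gamma-o(1)$.

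In Lemma B.3, use $q\le\bar\varepsilon$ on the left and $q\le\bar\varepsilon-g$ on the right, and evaluate $\int g$ by Lemma B.2. Since $ds=\tau\,dt$ and $2\Gamma/k+\eta^2=2C_{\rm w}^2/k^2$, every $\theta\in(0,1)$ gives

$$
\frac12\log t\le C_\theta+\int\Big[(1+\theta)\frac{2\kappa}k\bar\varepsilon\tau-(1-\theta)\frac{2\kappa^2C_{\rm w}^2}{k^2}\tau^2\Big]dt.
$$

Maximizing the integrand over $\tau$ bounds it by

$$
\frac{(1+\theta)^2}{1-\theta}\cdot\frac{C_*^2}{2C_{\rm w}^2\,t}.
$$

Letting $t\to\infty$ and then $\theta\to0$ gives $C_*\ge C_{\rm w}$. ∎

*Lower bound in Theorem 5.4.* Let $\alpha=2/3$. Fix $\mu>2\sqrt\rho+C_0\limsup|\delta|$ and $0<\gamma_0<\liminf\gamma(\delta)$. Lemmas B.1, B.3, and B.4 give

$$
\frac23\log t\le2\kappa\mu\int|e|+C\Big(1+\int\bar\varepsilon\Big).
$$

Put $\lambda=\sqrt3/(2\sqrt{\bar\varepsilon})$. Since $e^2\le\bar\varepsilon-g$,

$$
|e|\le\lambda e^2+\frac1{4\lambda}\le\frac2{\sqrt3}\sqrt{\bar\varepsilon}-\lambda g.
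$$

The weight $\lambda$ increases and $0\le J\le C\bar\varepsilon$, so $\int\lambda J'\le\lambda J\le C$. Multiply Lemma B.2 by $\lambda$, integrate, and use $\bar\varepsilon=o(\sqrt{\bar\varepsilon})$. For every $\theta>0$,

$$
\frac23\log t\le C_\theta+2\kappa\mu\int\Big[(1+\theta)\frac2{\sqrt3}\sqrt{\bar\varepsilon}\,\tau-\gamma_0\lambda\tau^2\Big]dt.
$$

The bracket is at most $2(1+\theta)^2C_*^{3/2}/(3\sqrt3\,\gamma_0t)$. Therefore

$$
C_*^3\ge\frac{3\gamma_0^2}{4\kappa^2\mu^2}.
$$

Since $\gamma(\delta)\ge\gamma(P)>0$ and $|\delta|\le\max(\eta,\sup\beta)$, this proves the general bound. If $\beta$ converges, then $\delta\to0$. Letting $\mu\to2\sqrt\rho$ and $\gamma_0\to\kappa\Gamma$ gives $C_*\ge C_{\rm r}$. ∎

## C PROOF OF THEOREM 5.3

Changing the sign of latent variable $M$ preserves both Eq. (3) and the initial state. By uniqueness, its overlaps with $u$ and with the other variables remain zero.

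In this section, $Q,R,E,D$ denote its scalar order parameters and $G$ its $2\times2$ block. We have $\varepsilon_g\ge Q$ and $D\le1$. With $A=\eta E+D$ and $B=Q+\beta$,

$$
\begin{aligned}
Q'&=2\eta R-2AQ+\tau\eta^2E,\\
R'&=\eta(Q+E)-(A+\eta B)R+\tau\eta^2(R-BE),\\
E'&=2\eta(R-BE)+\tau\eta^2(Q-2BR+B^2E).
\end{aligned}
$$

*A priori bounds.* Suppose for now that $\tau\le1$ and $\tau\eta B\le1$. The second equation preserves $R\ge0$. The third gives $E'\le\eta(1-BE)$, so $E\le\max(E(0),1/\beta_0)$.

Thus $\Lambda=E+D^2/\nu$ is bounded by a constant $\bar\Lambda$, and $\Lambda'\le3\eta-QA$. Eq. (5) gives $(Q-\Lambda)'\le-2\beta_0+3\eta A$. With $\theta=\beta_0/(2\eta)$,

$$
(Q-(1-\theta)\Lambda)'\le-\beta_0/2+(3\eta-\theta Q)A.
$$

Hence $Q\le\bar Q:=\max(Q(0),3\eta/\theta)+\bar\Lambda$. Choose $\tau_0=\min\{1,1/(2\eta(\bar Q+\eta))\}$. By continuity, the provisional condition and these bounds hold at all times.

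*Comparison of decoder and encoder.* Let $\varphi=\eta^2Q+2\eta R+E$, which is comparable to $\operatorname{tr}G$. We claim that $Q\ge c\varphi$. For $s\le1$, this follows from $Q'\ge-CQ$ and $Q(0)>0$.

For $s\ge1$, the matrix $G(s-1)$ has nonnegative entries. Its top eigenvector gives $G(s-1)\succeq yy^\top$, with $y$ nonnegative and $\|y\|^2\ge\operatorname{tr}G(s-1)/2$. The corresponding block of $L$ has off-diagonal entries $\eta$ and bounded diagonal entries, so every entry of its unit-time propagator is at least $c$.

Eq. (6) gives $Q(s)\ge c\operatorname{tr}G(s-1)$. Since $\operatorname{tr}G'\le C\operatorname{tr}G$, the claim follows.

*Decay rate.* The equations above give

$$
\begin{aligned}
\varphi'={}&2\eta\big[(1-A)(\eta Q+R)+(\eta-B)(\eta R+E)\big]\\
&+\tau\eta^2\big[Q+2(\eta-B)R+(\eta-B)^2E\big].
\end{aligned}
$$

Since $1-A\ge-\eta E$ and $\eta-B\ge-Q$, we obtain $\varphi'\ge-C\varphi^2+c\tau\varphi$. Maximizing over $\tau$,

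$$
\frac d{dt}\frac1\varphi\le C\tau-\frac{c\tau^2}\varphi\le\frac{C^2}{4c}\varphi.
$$

Thus $\varphi^{-2}$ grows at most linearly in $t$, with constants independent of the schedule. The theorem follows from $\varepsilon_g\ge c\varphi$. ∎

## D ANALYSIS OF THE OPTIMAL SCHEDULES

### D.1 Approach to the Optimal State

**Lemma D.1.** Consider Eq. (3) in the time $s$, with $\beta=\eta$ and without the noise term. For almost every initial state, the solution converges to $\mathcal M^*$, up to labels and signs.

*Proof.* Realize the state by weights in dimension $N=2M+1$. The system is then the gradient flow, in a constant metric, of

$$
\mathcal L=\tfrac12\operatorname{tr}(BS)-\operatorname{tr}\Omega+\tfrac12\sum_i(B_{ii}D_i-\eta\log D_i).
$$

This function is analytic. Its sublevel sets are compact, because $\frac12\operatorname{tr}(QS)-\operatorname{tr}\Omega\ge-\frac12\operatorname{tr}\Sigma$.

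We use two standard facts. A precompact trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz, 1984). By the center-stable manifold theorem (Shub, 1987), the initial points whose limit has a negative Hessian eigenvalue form a null set.

The Hessian of $\mathcal L$ in $(V,D)$ is positive definite. The minimizers are $V=WB^{-1}$ and $D_i=\eta/B_{ii}$. Up to a constant, the reduced function is

$$
-\tfrac12\operatorname{tr}(B^{-1}W^\top\Sigma W)+\tfrac\eta2\sum_i\log B_{ii}.
$$

Rotating columns $i,j$ of $W$ preserves the first term and $B_{ii}B_{jj}-B_{ij}^2$, while $B_{ij}$ varies as a sinusoid. A critical point with $B_{ij}\ne0$ is therefore a nondegenerate maximum along this rotation.

If $B$ is diagonal, $\sum_i\log B_{ii}$ and $\log\det B$ have the same gradient. Stationarity then reduces to the probabilistic PCA equation $\Sigma W=WB$. Each nonzero column is an eigenvector with eigenvalue $B_{ii}>\eta$, and so equals $\pm\sqrt\rho\,u$. By orthogonality, there is at most one such column. The point $W=0$ has negative curvature in the direction $u$, which leaves only $\mathcal M^*$ and its symmetric copies.

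The map from weights to states is a submersion where $G\succ0$. The exceptional states have a null preimage, so they also form a null set. ∎

### D.2 Local Estimates

We now work in a small neighborhood of $\mathcal M^*$, with $\tau$ and $\delta\ge0$ small.

**Coupling** The argument of Eq. (11) applies without rescaling. It shows that $\|\zeta(s)\|\le C\exp(-c(s-s_0))\|\zeta(s_0)\|$ while the state stays in the neighborhood.

**Active Variable** Let $z$ be the deviation of $(m_1,d_1,D_1)$ from its optimal value. For a constant matrix $\mathcal J$ and vector $j$,

$$
\begin{aligned}
G_{\rm a}'&=L_{\rm a}G_{\rm a}+G_{\rm a}L_{\rm a}+\tau\mathsf N_{\rm a}+O(\|\zeta\|),\\
z'&=\mathcal Jz+\delta j+O(\|z\|^2+\delta\|z\|+\operatorname{tr}G_{\rm a}+\|\zeta\|).
\end{aligned}\tag{13}
$$

Here $L_{\rm a}\preceq-cI$. The matrix $\mathcal J$ is Hurwitz, because it linearizes a gradient flow at a nondegenerate minimum. Indeed, eliminating $d_1,D_1$ leaves $\frac\eta2[P/(m_1^2+\eta)+\log(m_1^2+\eta)]$, whose second derivative at $\sqrt\rho$ is positive.

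The equilibrium at weight $\beta$ has $m_1=\sqrt{\rho-\delta}$. Hence the first component of $-\mathcal J^{-1}j$ is $-1/(2\sqrt\rho)$.

**Superfluous Variables** In $G_{\rm s}$, change from the decoder and encoder coordinates $(w,v)$ to $p=\eta w+v$ and $f=w-\eta v$. Put $\Theta=\kappa^2G_{pp}\succeq0$ and $h=\operatorname{tr}\Theta$. Let $y$ collect $G_{pf}$, $G_{ff}$, and the numbers $D_i-1+\Theta_{ii}/\eta$. Then $(\Theta,y)$ are coordinates for this block, and

$$
q=h+O(\|y\|+\|\zeta\|).
$$

**Lemma D.2.** There is a norm $\|\cdot\|_*$ such that, locally,

$$
\|y\|_*'\le-c\|y\|_*+C(h+\delta+\tau)h+C\|\zeta\|.\tag{14}
$$

For every $\theta\in(0,1)$ there is $\theta_1>0$ such that $U=h+\theta_1\|y\|_*$ satisfies

$$
U'\le-U\Big[2(1-\theta)\kappa\Big(\delta+\frac Uk\Big)-(1+\theta)\kappa^2\eta^2\tau\Big]+C\|\zeta\|,\tag{15}
$$

provided that the neighborhood, $\tau$, and $\delta\ge0$ are sufficiently small.

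*Proof.* By smoothness, it suffices to treat $\zeta=0$. The vector field vanishes at $(\Theta,y)=0$ for all $\tau,\delta$.

At $\tau=\delta=0$, its linear part leaves $\Theta$ constant. It acts on $y$ by a triangular matrix with eigenvalues $-(1+\eta^2)$, $-2(1+\eta^2)$, and $-\nu\eta$. With $\epsilon=h+\|y\|+\delta+\tau$, the remainder is $O(\epsilon(h+\|y\|))$, and its derivative in $y$ is $O(\epsilon)$. A Lyapunov norm for the linear part gives Eq. (14).

At $y=0$ we have $w=\kappa p=\eta v$, $B_{\rm s}=\Theta+\beta I$, and $A_{\rm s}=I+\Theta^{\rm off}/\eta$, where $\Theta^{\rm off}$ is the off-diagonal part of $\Theta$. Eq. (3) gives

$$
h'=-2\kappa\big(\delta h+\|\Theta\|_F^2+\|\Theta^{\rm off}\|_F^2\big)+\kappa^2\eta^2\tau\operatorname{tr}\Big[\Big(I-\frac{\Theta+\delta I}\eta\Big)^2\Theta\Big].
$$

Since $\|\Theta\|_F^2\ge h^2/k$, for general $y$ we obtain

$$
h'\le-h\big[2\kappa(\delta+h/k)-\kappa^2\eta^2\tau\big]+C\epsilon\|y\|_*.
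$$

Add $\theta_1$ times Eq. (14), with $\theta_1$ small enough that $C\theta_1(h+\delta+\tau)h$ is absorbed by the factors $1\pm\theta$. Replacing $h$ by $U$ costs $O(\epsilon\|y\|_*)$. For small $\epsilon$, all such terms are absorbed by $-c\theta_1\|y\|_*$. ∎

### D.3 Proof of the Upper Bounds

Take $\theta=1/2$ in Eq. (15). Then

$$
U\le\max\{U(s_0),\,C\sup\tau\}+C\|\zeta(s_0)\|.
$$

Combined with Eq. (13), this shows that a trajectory starting close enough to $\mathcal M^*$ stays in the neighborhood when $\tau$ and $\delta\ge0$ are uniformly small. By Lemma D.1 and continuous dependence in the time $s$, almost every initial state comes this close under any sufficiently small such schedule.

If also $\tau,\delta\to0$ and $s\to\infty$, the same estimates give convergence to $\mathcal M^*$. Eq. (15) then holds eventually for every $\theta$.

We use the following tracking fact. Suppose that $n'=(\mathcal H+o(1))n+\varphi(j_0+o(1))$, where $\mathcal H$ is Hurwitz, $\varphi>0$, and $(\log\varphi)'\to0$. Then $n/\varphi\to-\mathcal H^{-1}j_0$, as is seen by differentiating $n/\varphi$.

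For the schedules of Theorems 5.2 and 5.4, every power of $t+t_0$ is an admissible $\varphi$, and $\zeta$ decays faster than every power. Applying the fact to Eqs. (13) and (14) gives

$$
\frac g\tau\to\frac{\eta\rho}P\,\Xi_{11}=\kappa\Gamma,\qquad
q\le U+o(\tau)\ \text{ whenever }U=O(\tau).\tag{16}
$$

*Theorem 5.2.* Let $\delta=0$ and $\tau=a(t+t_0)^{-1/2}$. Eq. (13) gives $e=O(\tau)$. By Eq. (15), $\bar U=(t+t_0)^{1/2}U$ satisfies

$$
(t+t_0)\frac{d\bar U}{dt}\le\bar U\Big[\frac12+(1+\theta)\kappa^2\eta^2a^2-\frac{2(1-\theta)\kappa a}k\bar U\Big]+o(1).
$$

Thus $\limsup\bar U$ is at most the zero of the bracket. Using Eq. (16) and letting $\theta\to0$,

$$
\limsup_{t\to\infty}t^{1/2}\varepsilon_g\le\Big(\Gamma+\frac{k\eta^2}2\Big)\kappa a+\frac k{4\kappa a}.
$$

For $\kappa a=k/(2C_{\rm w})$, the right-hand side equals $C_{\rm w}$. ∎

*Theorem 5.4.* Here $\tau=o(\delta)$, so Eq. (13) gives $e/\delta\to-1/(2\sqrt\rho)$. Since $\tau\delta=ab/(t+t_0)$ and $\int\tau^2dt<\infty$, Eq. (15) gives $U=O(t^{-2(1-\theta)\kappa ab})$. For small $\theta$, this is $o(t^{-2/3})$.

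Eqs. (7) and (16) give the stated limit. Its infimum is

$$
\min_{b>0}\Big(\frac\Gamma{3b}+\frac{b^2}{4\rho}\Big)=C_{\rm r},
$$

with the minimum at $b^3=2\rho\Gamma/3$. ∎

*Theorem 5.5 and Proposition 5.1.* Choose $\delta_0$ small, and then choose $\tau_0$ small compared with $\delta_0$. During the first stage, Eq. (15) gives $U'\le-cU+C\|\zeta\|$ after a time independent of $T$. Hence $U+\|\zeta\|\le C\exp(-cT)$ at time $T/2$.

During the second stage, $U'\le C\tau U+C\|\zeta\|$ and $\int\tau^2dt\le a\tau_0$. Thus $q$ remains exponentially small in $T$.

In this stage $(\log\tau)'=-1/a$. Choose $a$ so that $1/a$ is smaller than the contraction rates in Eq. (13). Then $\operatorname{tr}G_{\rm a}+\|z\|\le C\tau$, with $C$ independent of $T$. Eq. (7) gives $\varepsilon_g(T)=O(1/T)$.

For $M=1$ there is no superfluous block. The same estimate, applied to $\tau=a/(t+t_0)$, gives $\varepsilon_g=O(1/t)$. ∎
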